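# A single induction for the correctness and query cost of hierarchical product set learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short proof of the guarantee for Hierarchical Product Set Learning (HPSL), the fault diagnosis algorithm of Vernaza, Guttendorf, Wagner, and Koopman. Suppose that the fault-triggering inputs form a Cartesian product over $N$ fields with values in a finite set $\mathcal X$, that $k$ fields are relevant, and that one triggering input is given. We show that HPSL, splitting fields evenly, recovers the product using at most $(1+2k\lceil\log_2 N\rceil)|\mathcal X|$ queries. This implies the published bound whenever $k\ge1$ and corrects it for $k=0$. One induction with two cases establishes termination, correctness, and cost together. It requires no auxiliary lemma and no analysis of the recursion tree.**

## I. Introduction

An input that crashes a robot's software may contain a thousand fields, of which only a handful matter. Vernaza et al. [1] proposed HPSL to find those fields and the values they must take. The algorithm overwrites a block of fields in a known failing input, observes whether the fault persists, and halves the block if necessary. Their guarantee has two parts. When the triggering inputs form a product set, HPSL identifies it exactly [1, Thm. 1], and it does so within $2k(2+\log_2N)|\mathcal X|$ queries [1, Thm. 2].

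The original analysis treats these parts separately. An induction shows that the output is correct. A second argument bounds the width of the recursion tree and multiplies it by a depth bound whose proof is omitted. The shortest alternative we know, a folklore count of paths in the tree, also needs separate arguments for correctness and depth.

Our main observation is that the cost can be carried through the correctness induction in one line. If we leave out the initial call, a block of at most $2^h$ fields, $k$ of them relevant, generates at most $2kh$ calls. This budget is linear in $k$, so it divides between the two halves of a block wherever the relevant fields happen to lie.

This note makes three contributions. First, it proves both parts of the guarantee by one self-contained induction. Second, it obtains a slightly smaller bound that also covers $k=0$. Third, it shows that the same count applies to any trigger set that depends on only $k$ fields, although exact recovery may then fail. The ingredients are classical, and what we offer is a shorter way to assemble them.

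## II. Method

We keep the model and algorithm of [1]. An input is a vector in $\mathcal X^N$, where $\mathcal X$ is finite and $N\ge1$. A deterministic oracle reports whether an input belongs to the trigger set $\tau\subseteq\mathcal X^N$, and a *seed* $s\in\tau$ is known.

### A. Product sets

The set $\tau$ is a *product set* if $\tau=\prod_{f=1}^N\tau_f$ for some $\tau_f\subseteq\mathcal X$. Field $f$ is then *relevant* if $\tau_f\ne\mathcal X$. For a set of fields $\mathcal F$, we write $s^{x\to\mathcal F}$ for the seed with every field in $\mathcal F$ overwritten by $x$. An intersection of no subsets of $\mathcal X$ is understood to be $\mathcal X$.

### B. The algorithm

**Algorithm 1 (HPSL [1]).** The call `GetFieldTriggers`$(\mathcal F,s)$ proceeds as follows.

1. Using $|\mathcal X|$ queries, compute $X=\{x\in\mathcal X\mid s^{x\to\mathcal F}\in\tau\}$.
2. If $|\mathcal F|=1$ or $X=\mathcal X$, return $\{(f,X)\mid f\in\mathcal F\}$.
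3. Otherwise, partition $\mathcal F$ into halves $\mathcal F_0,\mathcal F_1$ whose sizes differ by at most one. Call the algorithm on each half with the same seed, and return the union of the results.

The *further calls* of a call are all the recursive calls it causes, directly or indirectly. A call is not counted among its own further calls.

## III. Discussion

We briefly explain why the proof works and what it saves.

*1) The budget:* Passing to the halves of a block lowers $h$ by one, which frees $2k$ units of the budget $2kh$. The split itself costs two calls. A block is split only when $k\ge1$, so the split is always paid for.

*2) Simplicity:* The folklore argument observes that every split block lies on the path from the root to some relevant field. It bounds the lengths of these paths, adds them up, and converts the number of splits into a number of calls. Table I compares this argument and that of [1] with ours.

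| Step | Counting levels [1] | Counting paths | This note |
|---|---|---|---|
| Correctness | separate induction | separate argument | shared with the count |
| Halving | bound on tree depth | bound on path length | one step, from $2^h$ to $2^{h-1}$ |
| Disjointness | across a whole level | blocks containing a field form a chain | one step, $k=k_0+k_1$ |
| Total | width times depth | sum over paths, then splits to calls | the inductive hypothesis |

TABLE I: What each proof has to establish.

Our proof looks only at one call and its two halves. It also evaluates $X$ once for all blocks, where [1] treats singletons and larger blocks in turn. The earlier arguments are already elementary, so the saving is modest in absolute terms.

*3) The case $k=0$:* With no relevant fields, HPSL makes one call and $|\mathcal X|$ queries, whereas the bound printed in [1] equals zero. That statement therefore needs the implicit assumption $k\ge1$. Our bound needs no such assumption.

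## IV. Analysis

We begin with the statement that carries the induction.

*Theorem 1:* Let $\tau=\prod_{f=1}^N\tau_f$ and $s\in\tau$. Suppose that $\mathcal F\subseteq\{1,\dots,N\}$ contains $k$ relevant fields and that $|\mathcal F|\le2^h$ for an integer $h\ge0$. Then `GetFieldTriggers`$(\mathcal F,s)$ returns $\{(f,\tau_f)\mid f\in\mathcal F\}$ after at most $2kh$ further calls.

*Proof:* We use strong induction on $|\mathcal F|$. Outside $\mathcal F$, the input $s^{x\to\mathcal F}$ has the entries $s_g\in\tau_g$. It therefore lies in $\tau$ exactly when $x\in\tau_f$ for every $f\in\mathcal F$. That is,
$$X=\bigcap_{f\in\mathcal F}\tau_f. \tag{1}$$

If the call returns in step 2, this intersection has a single term or equals $\mathcal X$. Either way $\tau_f=X$ for all $f\in\mathcal F$, so the output is correct, and there are no further calls.

Otherwise $X\ne\mathcal X$ and $|\mathcal F|\ge2$, so $k\ge1$ by (1), and $h\ge1$. The halves are smaller than $\mathcal F$, have at most $2^{h-1}$ fields each, and contain $k_0$ and $k_1$ relevant fields, where $k_0+k_1=k$. By induction, each half returns its correct pairs, so the union is correct. Counting these two calls and their further calls gives at most
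$$2+2k_0(h-1)+2k_1(h-1)=2+2k(h-1)\le2kh. \qquad\blacksquare$$

Applying the theorem to the set of all fields yields the sample complexity.

*Theorem 2:* Let $\tau$ be a product set with $k$ relevant fields, and let $s\in\tau$. Then `GetFieldTriggers`$(\{1,\dots,N\},s)$ identifies $\tau$ using at most $(1+2k\lceil\log_2N\rceil)|\mathcal X|$ queries. If $k\ge1$, this is less than $2k(2+\log_2N)|\mathcal X|$.

*Proof:* Take $h=\lceil\log_2N\rceil$ in Theorem 1. There are at most $1+2kh$ calls in all, each making $|\mathcal X|$ queries. If $k\ge1$, then $1+2kh<2k(1+h)<2k(2+\log_2N)$. ∎

Each half of the argument uses less than we assumed.

*Remark 1 (uneven splits):* The correctness half uses only that $\mathcal F_0$ and $\mathcal F_1$ are smaller than $\mathcal F$. As in [1], the output is therefore correct for any rule that partitions a block into two nonempty parts.

*Remark 2 (other trigger sets):* The counting half uses the product structure only to show that a split block has $k\ge1$. Suppose instead that membership in $\tau$ depends only on the fields in a set $R$, and call those fields relevant. If $\mathcal F\cap R=\emptyset$, then $s^{x\to\mathcal F}\in\tau$ for every $x$, so the call returns in step 2. A split block thus again has $k\ge1$, and the same induction bounds the number of queries by $(1+2|R|\lceil\log_2N\rceil)|\mathcal X|$. This covers the approximate use of HPSL in [1, Sec. II-C], but it says nothing about the quality of the approximation.

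## V. Related work

The closest work is [1], which supplies the algorithm and the guarantee and relates them to delta debugging [2]. Identity (1) is implicit in its correctness proof, and our treatment of step 2 condenses that proof. Caulfield and Seshia [3, Sec. 5] use the single-field form of (1) to learn products of general concept classes from a positive example.

By (1), each call tests whether its block contains a relevant field. HPSL is thus an instance of recursive halving in adaptive group testing, a subject with a long history [4], [5], [6]. Bounds of order $k\log N$ are standard there, and we claim no priority for the numerical bound. Our induction can be read as a local form of the folklore path count described in Section III, merged with the correctness proof.

Related halving procedures have sharper analyses when $k$ is large. Junker's QuickXplain [7] uses $O(k\log(N/k)+k)$ tests, and Rodler [8] gives a detailed proof of its correctness. Björklund, Kaski, and Kowalik [9] extract a witness of size $k$ with at most $2k(\log_2(N/k)+2)$ queries, by classifying the nodes of the search tree and applying Jensen's inequality. The guarantee of [1] does not require this refinement, and our proof uses none of these results.

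## VI. Examples

Consider the instance in [1, Fig. 3], which has $N=8$, $|\mathcal X|=3$, and relevant fields 1 and 4. The blocks $[1,8]$, $[1,4]$, $[1,2]$, and $[3,4]$ are split, so Algorithm 1 makes nine calls and 27 queries. Theorem 2 allows 39 queries, and the bound of [1] allows 60.

Our bound is attained when $k=0$. It is also attained when $k=1$ and $N=2^h$. In that case (1) shows that the split blocks are exactly those of sizes $2^h,2^{h-1},\dots,2$ that contain the relevant field, giving $(1+2h)|\mathcal X|$ queries.

## VII. Conclusions

For a product trigger set and a known seed, the correctness and query cost of HPSL follow from one identity and one induction. The step that joins them is to budget $2kh$ for the further calls of a block, a quantity that is additive over its halves. The count extends to any trigger set that depends on few fields. Finding conditions under which the output remains accurate for such sets is a natural next step.
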